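\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Constraint Satisfaction for Changing Markov Decision Process Congestion Games:
$\Theta(\sqrt{\log K})$ Total Violation under Unknown Separable Bi-Lipschitz Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

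\begin{abstract}
We study how tolls can enforce population constraints in a \emph{Markov decision process (MDP) congestion game} whose congestion costs are unknown and whose demand, dynamics and constraints change arbitrarily from day to day. Existing methods for this model iterate on one fixed game and meet the constraints on average. We suppose instead that the authority is told each day's network, has one attempt at tolling it, and observes an approximate equilibrium of known tolerance. For fixed separable costs whose slopes lie between known positive constants, we construct a deterministic algorithm that solves two convex programs of polynomial size per day. Over $K$ days its total constraint violation, with no cancellation between days, is $O(M\sqrt{\log K})$ plus a multiple of the summed square roots of the tolerances. Here $M$ is the number of time-state-action triples, and no parametric form of the costs is assumed. Both terms are optimal up to constants when the ratio of the slope bounds is fixed and at least two, the tolerances are small, and $K$ is at least a constant times $M^2$. If the constraints can be met with a fixed margin and the tolerances are small relative to it, only finitely many days are ever in violation. Finally, when the potential is smooth, strongly convex, and a sum of terms that each couple $q\ge2$ known triples, the worst-case rate under exact responses becomes $\Theta(K^{1-1/q})$.
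\end{abstract}

\section{Introduction}\label{sec:intro}
Tolls allow the operator of a transportation network to keep self-interested travelers within limits on congestion or emissions. In an MDP congestion game~\cite{calderone}, the toll that enforces a set of affine constraints is a Lagrange multiplier, which can be computed when the congestion costs are known~\cite{liacc}. Li, Yu, Miguel, Calderone, Ratliff and A\c{c}\i kme\c{s}e~\cite{li} removed the need to know the costs. Their operator posts a toll, observes an approximate equilibrium, and takes a dual gradient step.

Their guarantee has two limitations. First, the same game must be played at every step. In a real network, demand moves, roads close, and limits are revised, so that a toll tuned to yesterday's game can be wrong today. Second, the constraints hold only for the time-averaged population, and an overload on one day is offset by spare capacity on another. As noted in~\cite{li}, this rules out safety-critical constraints.

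We ask whether the operator can learn to post the right toll \emph{on the first attempt} in a network that it has never seen before. The congestion cost functions are then the only thing that persists between days. They form an infinite-dimensional unknown, and they are never observed. An equilibrium reveals only that one flow is about as good as any other, which is a statement about all of the cost functions at once.

\textbf{Contributions.}
Let the costs be fixed and separable, with slopes in a known interval $[\alpha,\beta]$, and write $\kappa=\beta/\alpha$. Let the response on day $k$ be an $\epsilon^k$-equilibrium with $\epsilon^k$ known. We prove the following.
\begin{enumerate}
\item For $\alpha>0$, the total distance from the daily constrained equilibria, and hence the total violation, is $O\big(M\kappa\sqrt{\log K}+\sum_k\sqrt{\epsilon^k/\alpha}\big)$ on every sequence of feasible instances (Theorem~\ref{thm:main}). Given a safety margin and small enough tolerances, the constraints hold exactly on all but finitely many days (Corollary~\ref{cor:safe}).
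\item For $\kappa\ge2$, $K\ge16\kappa M^2$ and $\epsilon^k\le\alpha$, every tolling rule can be forced to incur $\Omega\big(M\sqrt{\kappa\log K}+\sum_k\sqrt{\epsilon^k/\alpha}\big)$ on MDPs with at least two states, actions and time steps (Theorem~\ref{thm:lower}). For fixed $\kappa$, the dependence on $K$, $M$ and the tolerances is therefore tight.
\item For $\alpha=0$ and exact responses, the square roots of the daily duality gaps still sum to $O(M^{5/4}\sqrt\beta\log^{3/4}K)$ (Theorem~\ref{thm:flat}).
\item For smooth strongly convex potentials whose terms couple $q\ge2$ known coordinates, the worst-case violation under exact responses is $\Theta(K^{1-1/q})$ (Theorem~\ref{thm:q}). The exponent is set by the order of interaction in the costs. It does not depend on the size of the network or the number of tolls.
\end{enumerate}
The upper bounds come from one cutting-plane method. It keeps one inscribed ellipsoid for each level of accuracy and requires all of them to share a center.

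Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:game} describes the changing game, and Section~\ref{sec:toll} states the tolling problem. Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:limits} gives the lower bounds and treats interacting costs. All proofs are in the appendix.

\section{Literature Overview}\label{sec:lit}
Tolls for a single game with unknown costs have been learned by gradient methods~\cite{roth,li}, by the ellipsoid method~\cite{bhaskar}, and by piecewise linear approximation when costs are observed along with flows~\cite{cui}. From Bhaskar et al.~\cite{bhaskar} we take the idea that an unexpected equilibrium gives a cut in the space of cost models. Jalota et al.~\cite{jalotaroute} let the users vary randomly and bound the violation of road capacities in aggregate. The closest problem to ours is that of Jalota, Sun and Azizan~\cite{jalotaprice}. They set a single price against time-varying demand and unknown strongly convex supplier costs, and obtain $O(\sqrt K)$ unmet demand. In their market each observation is a value of a supplier's response curve. Flow conservation in a network removes this feedback.

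Our reduction follows online inverse optimization~\cite{besbes,gollapudi}. For a linear objective with $n$ parameters, the sum of the optimality gaps is now known to be $O(n)$~\cite{cai} and in fact $O(\sqrt n)$~\cite{sakaue,gupta}, uniformly in $K$. These results do not settle our problem. Constraint violation scales as the \emph{square root} of the gap, and even a constant bound on the sum of the gaps gives only $O(\sqrt K)$ for the sum of their square roots. Moreover, our unknown has no finite dimension. We need to control the number of mistakes at every scale simultaneously.

Potentials that combine several scales appear in contextual search~\cite{liu}, in online regression~\cite{daskalakis}, and in inverse optimization (see~\cite{sakaue} and the account of Dewasurendra's method in~\cite{cai}). Cutting through the center of the largest inscribed ellipsoid is due to Tarasov, Khachiyan and Erlikh~\cite{tke}. To our knowledge, the use of concentric ellipsoids and the tilt in Algorithm~\ref{alg} are new.

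The rates that we obtain are familiar from scalar prediction. Long~\cite{long} proved a $\Theta(\sqrt{\log K})$ error bound for a smooth univariate function whose values are observed. With binary feedback on a Lipschitz function, Mao, Paes Leme and Schneider~\cite{mao} proved bounds of $O(\log K)$ and $\Omega(\sqrt{\log K})$ in one variable and $\Theta(K^{1-1/q})$ in $q\ge2$ variables. Our lower bounds embed constructions of this kind in an MDP. Our main upper bound shows that $M$ functions, coupled by an adversarial network and seen only through equilibria, cost no more in order than $M$ separate scalar problems.

\section{Changing MDP Congestion Game}\label{sec:game}
\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[x]_+$ for the entrywise positive part. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

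A unit mass of players moves over $S$ states with $A$ actions at times $t=0,\dots,T$. States and actions are numbered from $0$. We abbreviate a triple $(t,s,a)$ to $e$ and let $M=(T+1)SA$. On day $k$ the game has an initial distribution $p^k$, transition probabilities $P^k$, and a set $Z^k$ of closed triples. Its population distributions form the polytope
\[
\mc Y^k=\Big\{y\in\R_+^M\ \Big|\ \sum_a y_{0sa}=p^k_s,\ \ \sum_a y_{t+1,sa}=\sum_{s',a}P^k_{tss'a}y_{ts'a},\ \ y_e=0\ \ \forall e\in Z^k\Big\}\subseteq[0,1]^M .
\]
The cost of triple $e$ is $\ell_e(y_e)$. The functions $\ell_e$ are the same on all days.

\begin{assumption}\label{ass:sep}
For known $0\le\alpha\le\beta$ with $\beta>0$, every $\ell_e:[0,1]\to\R$ satisfies $|\ell_e(0)|\le\beta$ and
\[
\alpha(x'-x)\le\ell_e(x')-\ell_e(x)\le\beta(x'-x),\qquad 0\le x\le x'\le1 .
\]
When $\alpha>0$ we put $\kappa=\beta/\alpha$.
\end{assumption}

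The game has the potential $F(y)=\sum_e\int_0^{y_e}\ell_e(x)\,dx$, which is $\alpha$-strongly convex. Its MDP Wardrop equilibria on day $k$ are the minimizers of $F$ over $\mc Y^k$~\cite{calderone}.

\section{Tolling for daily constraint satisfaction}\label{sec:toll}
The constraints on day $k$ are $\mc C^k=\{y\mid B^ky\le b^k\}$. Their number may vary with $k$. We assume $\mc Y^k\cap\mc C^k\neq\emptyset$ and normalize so that $\norm{B^k}\le1$. A toll $\tau\ge0$ adds $(B^k)^\top\tau$ to the cost vector. The tolled potential and its minimum are
\[
L_k(y,\tau)=F(y)+\tau^\top(B^ky-b^k),\qquad d_k(\tau)=\min_{y\in\mc Y^k}L_k(y,\tau).
\]
\begin{definition}[$\epsilon$-equilibrium~\cite{li}]
A distribution $y\in\mc Y^k$ is an $\epsilon$-equilibrium under $\tau$ if $L_k(y,\tau)\le d_k(\tau)+\epsilon$.
\end{definition}

Let $y^{k\star}$ minimize $F$ over $\mc Y^k\cap\mc C^k$, and let $\tau^{k\star}\ge0$ maximize $d_k$. These are the constrained equilibrium and the toll that an authority with full knowledge of the costs would use. Because the constraints are polyhedral, $\tau^{k\star}$ exists and $d_k(\tau^{k\star})=F(y^{k\star})$.

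\begin{problem}\label{prob}
On each day $k$ the authority is told $(\mc Y^k,B^k,b^k)$ and posts a toll $\tau^k\ge0$. It then observes an $\epsilon^k$-equilibrium $y^k$ under $\tau^k$, together with the tolerance $\epsilon^k$. The instances and the responses may be chosen adversarially from the history. Keep both
\[
V(K)=\sum_{k=1}^K\norm{[B^ky^k-b^k]_+}\qquad\text{and}\qquad W(K)=\sum_{k=1}^K\norm{y^k-y^{k\star}}
\]
small.
\end{problem}
Since $B^ky^{k\star}\le b^k$ and $\norm{B^k}\le1$, we have $V(K)\le W(K)$. A bound on $W$ also excludes meeting the constraints by excessive tolling.

\begin{remark}
Dual ascent fails on Problem~\ref{prob}, as does any rule that ignores the current $b^k$. Take two parallel actions whose capacities are $(\frac14,\frac34)$ or $(\frac34,\frac14)$ according to a fair coin. Such a rule has expected violation at least $\frac14$ every day.
\end{remark}

Along with its toll, our algorithm produces a forecast $z^k\in\mc Y^k\cap\mc C^k$ that satisfies $(\tau^k)^\top(B^kz^k-b^k)=0$. The \emph{duality gap} of the pair is
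\[
G^k=F(z^k)-d_k(\tau^k)=L_k(z^k,\tau^k)-d_k(\tau^k)\ge0 .
\]
The authority cannot observe $G^k$, but this number controls every quantity of interest.

\begin{proposition}\label{prop:gap}
The constraint-satisfying distribution $z^k$ is a $G^k$-equilibrium under $\tau^k$, and $d_k(\tau^{k\star})-d_k(\tau^k)\le G^k$. If $F$ is $\alpha$-strongly convex with $\alpha>0$, then
\begin{equation}\label{eq:dist}
\max\big\{\norm{y^k-z^k},\ \norm{y^k-y^{k\star}}\big\}\le\sqrt{2/\alpha}\,\big(\sqrt{G^k}+\sqrt{\epsilon^k}\big).
\end{equation}
\end{proposition}
See App.~\ref{app:gap} for the proof. Our task is therefore to bound $\sum_k\sqrt{G^k}$.

\section{Concentric ellipsoid toll algorithm}\label{sec:alg}
The algorithm keeps an estimate of the costs and posts the toll that would be correct if the estimate were exact. Given an integer $J\ge1$ and a number $R>0$, we use the scales and weights
\[
\rho_j=R\,4^{-j},\qquad w_j=\sqrt{\rho_j},\qquad j=0,\dots,J .
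\]
\begin{definition}[Cost model]\label{def:model}
A cost model consists of a compact convex set $\Theta$ in an $n$-dimensional Euclidean space, a map $\phi$ from $[0,1]^M$ to that space, and a convex differentiable potential $F_\theta$ for each $\theta\in\Theta$. We require that for some unknown $\theta^\star\in\Theta$, and all $\theta\in\Theta$ and $y,z\in[0,1]^M$,
\[
|\ip{\theta}{\phi(y)}-F_\theta(y)|\le\tfrac14\rho_J,\qquad
|\ip{\theta^\star}{\phi(y)}-F(y)|\le\tfrac14\rho_J,\qquad
\ip{\theta-\theta^\star}{\phi(y)-\phi(z)}\le R .
\]
\end{definition}

\noindent\textbf{Piecewise linear model.} Under Assumption~\ref{ass:sep} we take $J=\lceil\log_2K\rceil$, $R=4\beta M$ and $N=4^J$. Let $\mc S\subset L^2[0,1]$ be the space of step functions on $N$ equal cells, and let $\Pi$ be the orthogonal projection onto $\mc S$. A parameter $\theta\in(\R\times\mc S)^M$ gives each $e$ an intercept $\theta_e^0$ and a slope function $\theta_e^1$. Its squared norm is $\sum_e\big((\theta^0_e)^2+\int_0^1(\theta_e^1)^2\big)$, and $n=M(N+1)$. Set
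\[
\Theta=\{\theta\mid |\theta_e^0|\le\beta,\ 0\le\theta_e^1\le\beta\ \ \forall e\},\qquad
\phi_e(y)=\big(y_e,\ \Pi[y_e-\cdot\,]_+\big),\qquad F_\theta=\ip{\theta}{\phi}.
\]
Then $F_\theta$ is the potential of the nondecreasing costs $\theta_e^0+\int_0^x\theta_e^1$, which take values in $[-\beta,2\beta]$. The parameter $\theta^\star_e=(\ell_e(0),\Pi\ell_e')$ interpolates $\ell_e$ at the grid points, so its costs are within $\beta/N$ of the true ones. Hence Definition~\ref{def:model} holds, and $\norm{\theta^\star}^2\le2M\beta^2$.

\medskip\noindent\textbf{Ellipsoids.} The state of the algorithm is $X=(\theta,Q_0,\dots,Q_J)$, where each $Q_j$ is a symmetric positive definite $n\times n$ matrix. It represents the ellipsoids $\{\theta+Q_jx\mid\norm x\le1\}$, which all have center $\theta$. For a parameter $\lambda>0$, the initial feasible set and objective are
\begin{align}
\mc X_1&=\{X\mid\theta\in\Theta,\ Q_0,\dots,Q_J\succ0\},\nonumber\\
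\Psi_1(X)&=-\lambda\norm\theta^2+\sum_{j=0}^J\Big(w_j\log\det\frac{\lambda Q_j^2}{w_j}-\lambda\tr Q_j^2+nw_j\Big).\label{eq:psi}
\end{align}
The function $\Psi_1$ is concave in $X$. It is nonpositive because $\log x\le x-1$.

\begin{algorithm}[ht]
\caption{Concentric ellipsoid toll synthesis}\label{alg}
\begin{algorithmic}[1]
\Require a cost model and $\lambda>0$.
\For{$k=1,\dots,K$}
\State Find $X^k=(\theta^k,Q^k_0,\dots,Q^k_J)\in\mc X_k$ with $\Psi_k(X^k)\ge\sup_{\mc X_k}\Psi_k-w_J/100$.\label{l:center}
\State Let $z^k$ minimize $F_{\theta^k}$ over $\mc Y^k\cap\mc C^k$, with multiplier $\tau^k$ for $B^ky\le b^k$.\label{l:toll}
\State Post $\tau^k$ and observe $y^k,\epsilon^k$. Put $u^k=\phi(y^k)-\phi(z^k)$ and $\eta^k=\epsilon^k+\rho_J$.
\State Let $j$ be the least index such that $\rho_j\le\eta^k$ or $\norm{Q_j^ku^k}>4\rho_j$.\label{l:scale}
\State Put $\mc X_{k+1}=\mc X_k$ and $\Psi_{k+1}=\Psi_k$.
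\State If $\rho_j>\eta^k$, add to $\mc X_{k+1}$ the constraint $\ip{u^k}{\theta-\theta^k}+\norm{Q_ju^k}\le2\rho_j$.\Comment{cut}
\State If $j\ge1$, subtract $\ip{u^k}{\theta-\theta^k}/(1280\,w_j)$ from $\Psi_{k+1}$.\Comment{tilt}
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{l:scale} finds the coarsest ellipsoid that is still wide in the direction $u^k$, stopping at the noise level $\eta^k$. The \emph{cut} confines that ellipsoid to a halfspace, which lowers the optimal value by a multiple of $w_j$. The gap $G^k$ may be far larger than $\rho_j$, and the authority cannot tell. The \emph{tilt} covers this case: up to noise, it raises the objective at $\theta^\star$ by a multiple of $G^k/w_j$. The two gains add up to at least a multiple of $\sqrt{G^k}$, whichever $j$ was selected.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sep} hold with $\alpha>0$, and let $K\ge2$. Run Algorithm~\ref{alg} with the piecewise linear model and $\lambda=\beta^{-1}\sqrt{(J+1)/\alpha}$. Then for every sequence of instances and responses in Problem~\ref{prob},
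\begin{equation}\label{eq:main}
V(K)\le W(K)\le C M\kappa\sqrt{\log K}+9\sum_{k=1}^K\sqrt{\epsilon^k/\alpha}\,.
\end{equation}
The same bound holds for $\sum_k\norm{y^k-z^k}$, and
\[
\sum_{k=1}^K\sqrt{d_k(\tau^{k\star})-d_k(\tau^k)}\le\sum_{k=1}^K\sqrt{G^k}\le CM\beta\sqrt{\frac{\log K}{\alpha}}+5\sum_{k=1}^K\sqrt{\epsilon^k}.
\]
With restarts, these bounds hold for all $K\ge2$ simultaneously, without knowledge of $K$.
\end{theorem}
See App.~\ref{app:main} for the proof. No regularity of the changes between days is needed, and neither is a strictly feasible point or a bound on $\tau^{k\star}$.

\begin{remark}
Line~\ref{l:center} is a concave maximization over $J+1$ matrices of order $n=O(MK^2)$, with box constraints and at most $K$ second-order cone constraints. Line~\ref{l:toll} is a convex piecewise quadratic program. Both have size polynomial in $M$, $K$ and the number of constraints. We have not optimized the sizes or the constants.
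\end{remark}

A different value of $\lambda$ removes the need for strong convexity.

\begin{theorem}\label{thm:flat}
Let Assumption~\ref{ass:sep} hold with any $\alpha\ge0$, and let $K\ge2$. With the piecewise linear model and $\lambda=M^{1/4}(J+1)^{3/4}\beta^{-3/2}$, Algorithm~\ref{alg} satisfies
\[
\sum_{k=1}^K\sqrt{G^k}\le CM^{5/4}\sqrt\beta\,(\log K)^{3/4}+5\sum_{k=1}^K\sqrt{\epsilon^k}.
\]
If $\alpha>0$, then also $W(K)\le CM^{5/4}\sqrt\kappa\,(\log K)^{3/4}+9\sum_k\sqrt{\epsilon^k/\alpha}$.
\end{theorem}
See App.~\ref{app:main} for the proof. When $\alpha=0$, equilibria need not be unique and some may violate the constraints. The theorem then says that the posted toll makes a constraint-satisfying distribution a near-equilibrium.

The term in $\epsilon^k$ in~\eqref{eq:main} grows linearly when the tolerance is constant. A safety margin absorbs it.

\begin{corollary}\label{cor:safe}
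Let Assumption~\ref{ass:sep} hold with $\alpha>0$, and let $\delta>0$ be known. Suppose that on every day $\epsilon^k\le\alpha\delta^2/324$, and that some $y\in\mc Y^k$ satisfies $B_i^ky\le b^k_i-\delta\norm{B^k_i}$ for all rows $i$. Then there is a deterministic tolling rule for which $y^k\in\mc C^k$ on all but at most
\[
C\,\frac{M\kappa}{\delta}\sqrt{\log\Big(2+\frac{M\kappa}{\delta}\Big)}
\]
days of an infinite sequence.
\end{corollary}
See App.~\ref{app:safe} for the proof.

\begin{remark}
The upper bounds use only that $\mc Y^k$ is a polytope in $[0,1]^M$, so they also cover multicommodity routing games with normalized edge loads. A known convex differentiable term that depends on the day, such as a fare, may be added to both $F$ and $F_\theta$, since it cancels in~\eqref{eq:reduction}. The general convex constraints proposed as future work in~\cite{li} are covered too. Suppose $\mc C^k$ is closed and convex and its relative interior meets $\mc Y^k$. By the sum rule for normal cones~\cite[Thm.~23.8]{rock}, some normal vector $v^k$ of $\mc C^k$ at $z^k$ makes $z^k$ minimize $F_{\theta^k}(y)+\ip{v^k}{y}$ over $\mc Y^k$. Post $v^k$ as the vector of tolls and subsidies. The proof, applied to the single constraint $\ip{v^k}{y-z^k}\le0$, gives the same bound on $W(K)$.
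\end{remark}

\section{Limits of Toll Learning}\label{sec:limits}
\subsection{Separable costs}
Two capacity constraints per day are enough to make both terms in~\eqref{eq:main} necessary.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $T\ge1$, $\alpha>0$, $\kappa\ge2$ and $K\ge16\kappa M^2$, and fix tolerances $\epsilon^k\in[0,\alpha]$. For every deterministic or randomized tolling rule, there are costs satisfying Assumption~\ref{ass:sep}, a sequence of instances fixed in advance, and $\epsilon^k$-equilibrium responses such that
\[
\mathbb E\,V(K)\ge c\Big(M\sqrt{\kappa\log K}+\sum_{k=1}^K\sqrt{\epsilon^k/\alpha}\Big).
\]
Each instance has two constraints of the form $y_e\le\frac12$.
\end{theorem}
See App.~\ref{app:lower} for the proof.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $\sqrt\kappa$ in the first term. Theorem~\ref{thm:flat} attains the lower bound's dependence on $\kappa$, but loses a factor $(M\log K)^{1/4}$. We do not determine the joint dependence on all three parameters.
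\end{remark}

\subsection{Interacting costs}
The cost of a road may also depend on the traffic that merges with it. The following assumption measures the extent of such coupling. With $q=M$, it admits every smooth strongly convex potential for suitable $\alpha$ and $\beta$.

\begin{assumption}\label{ass:q}
The potential is $\alpha$-strongly convex on $[0,1]^M$ with $\alpha>0$, and $F(y)=\sum_eF_e(y_{E_e})$. Each $E_e$ is a known set of $q$ triples that contains $e$. Each $F_e$ has a $\beta$-Lipschitz gradient, with $F_e(0)=0$ and $\norm{\nabla F_e(0)}\le\beta$. The constants $\alpha$ and $\beta$ are known.
\end{assumption}

\begin{theorem}\label{thm:q}
Let $q\ge2$ and $K\ge2$. Under Assumption~\ref{ass:q}, Algorithm~\ref{alg} with a suitable cost model satisfies
\[
V(K)\le W(K)\le O\big(K^{1-1/q}\big)+9\sum_{k=1}^K\sqrt{\epsilon^k/\alpha}\,.
\]
Conversely, let $S\ge q+1$, $A\ge2$, $T\ge1$ and $\beta\ge2\alpha$. Then there are sets $E_e$ for which every tolling rule has worst-case $\mathbb E\,V(K)=\Omega(K^{1-1/q})$, even with exact responses. The implied constants depend only on $M,q,\alpha,\beta$.
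\end{theorem}
See App.~\ref{app:q} for the proof. We make no claim about computation for this model. Already for pairwise interactions, the best possible rate rises from $\sqrt{\log K}$ to $\sqrt K$.

\section{Conclusion}
An authority that never observes the costs can still learn to toll each new network on the first attempt. For fixed separable costs with slopes between known positive bounds, and exact responses, the total violation over $K$ days is $O(M\sqrt{\log K})$. This is optimal for large $K$ and a fixed slope ratio of at least two. For smooth strongly convex potentials with interactions of order $q\ge2$, the rate is $\Theta(K^{1-1/q})$. Open questions include the exact dependence on $\kappa$, tolerances that are hidden from the authority, and an implementation light enough for a city-scale network.

\appendix
\numberwithin{equation}{section}
\section{Appendix}
\subsection{Properties of the concentric ellipsoids}\label{app:ell}
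We first relate the observations to the gap. Put
\[
r^k=\ip{u^k}{\theta^k-\theta^\star},\qquad g^k=r^k+\eta^k .
\]
By line~\ref{l:toll}, $z^k$ minimizes $F_{\theta^k}(y)+(\tau^k)^\top B^ky$ over $\mc Y^k$, and complementary slackness holds. Definition~\ref{def:model} then gives
\begin{equation}\label{eq:reduction}
\begin{aligned}
r^k&\ge F_{\theta^k}(y^k)-F_{\theta^k}(z^k)+F(z^k)-F(y^k)-\rho_J\\
&\ge L_k(z^k,\tau^k)-L_k(y^k,\tau^k)-\rho_J\ \ge\ G^k-\eta^k .
\end{aligned}
\end{equation}
Hence
\begin{equation}\label{eq:g}
0\le G^k\le g^k\le R+\eta^k .
\end{equation}
A cut is made only when $\eta^k<\rho_j$. Since $-r^k\le\eta^k$, the point $\theta^\star$ with small enough matrices satisfies all cuts. So each $\mc X_k$ is nonempty and convex. Each $\Psi_k$ is $\Psi_1$ plus an affine function of $\theta$, so $\Phi_k=\sup_{\mc X_k}\Psi_k$ is finite. We write
\[
D_k(X)=\Phi_k-\Psi_k(X).
\]
This function is convex and nonnegative on $\mc X_k$, and $D_k(X^k)\le w_j/100$ for every $j$.

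The next lemma says that two nearly optimal states must have similar widths and nearby centers in every direction and at every scale.

\begin{lemma}[Midpoint inequality]\label{lem:mid}
Let $X,X'\in\mc X_k$, $u\ne0$ and $0\le j\le J$. Put $\omega=\norm{Q_ju}$, $\omega'=\norm{Q'_ju}$ and $\xi=\ip{u}{\theta'-\theta}$. Then
\[
D_k(X)+D_k(X')\ge2w_j\log\Big(1+\frac{(\omega-\omega')^2+\xi^2}{8\omega\omega'}\Big).
\]
\end{lemma}
\begin{proof}
For each $i$, choose an invertible $U$ and a positive diagonal $\Lambda$ such that $Q_i^2=UU^\top$ and $Q_i'^2=U\Lambda^2U^\top$. Define
\[
\Gamma_i=U\Lambda U^\top,\qquad H_i=\tfrac14U(I+\Lambda)^2U^\top .
\]
Then $\det\Gamma_i=\det Q_i\det Q_i'$ and $\Gamma_i\preceq H_i\preceq\frac12(Q_i^2+Q_i'^2)$. For a vector $x$, let $p=\norm{Q_ix}=\norm{U^\top x}$ and $p'=\norm{Q_i'x}=\norm{\Lambda U^\top x}$. The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:means}
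x^\top\Gamma_ix\le pp',\qquad x^\top H_ix\le\tfrac14(p+p')^2,\qquad x^\top(H_i-\Gamma_i)x\ge\tfrac14(p-p')^2 .
\end{equation}
Let $v=(\theta'-\theta)/2$, and define a state $\bar X$ by
\[
\bar\theta=\tfrac12(\theta+\theta'),\qquad \bar Q_i^2=\Gamma_i\quad(i\ne j),\qquad \bar Q_j^2=\tfrac12\big(\Gamma_j+vv^\top\big)+\tfrac12H_j .
\]

We check that $\bar X\in\mc X_k$. Clearly $\bar\theta\in\Theta$. Every cut has the form $\ip x\theta+\norm{Q_ix}\le\zeta$. Let $\sigma=\zeta-\ip x\theta\ge p$ and $\sigma'=\zeta-\ip x{\theta'}\ge p'$. Then $\bar\sigma=\zeta-\ip x{\bar\theta}=(\sigma+\sigma')/2\ge0$, and~\eqref{eq:means} gives both
\[
\bar\sigma^2=\sigma\sigma'+\ip xv^2\ge x^\top(\Gamma_i+vv^\top)x\qquad\text{and}\qquad\bar\sigma^2\ge x^\top H_ix .
\]
Therefore $\norm{\bar Q_ix}\le\bar\sigma$, as required.

Now compare $\Psi_k(\bar X)$ with the average of $\Psi_k(X)$ and $\Psi_k(X')$. The affine parts agree. We have $\norm{\bar\theta}^2+\norm v^2=\frac12(\norm\theta^2+\norm{\theta'}^2)$ and $\tr\bar Q_j^2\le\tr H_j+\norm v^2$. So $\norm\theta^2+\sum_i\tr Q_i^2$ is no larger at $\bar X$ than its average. The log-determinants equal their averages for $i\ne j$. For $i=j$ we have $\bar Q_j^2\succeq\Gamma_j$, so all eigenvalues of $\Gamma_j^{-1}\bar Q_j^2$ are at least one, and their product is at least the largest. With~\eqref{eq:means},
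\[
\frac{\det\bar Q_j^2}{\det\Gamma_j}\ge\frac{u^\top\bar Q_j^2u}{u^\top\Gamma_ju}\ge1+\frac{(\omega-\omega')^2+\xi^2}{8\omega\omega'} .
\]
The lemma follows from $\Psi_k(\bar X)\le\Phi_k$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $X\in\mc X_k$, $u\ne0$ and $0\le j\le J$. Put $\omega=\norm{Q_j^ku}$ and $\xi=\ip u{\theta-\theta^k}$.
\begin{enumerate}
\item[(a)] $|\xi|\le\omega\max\{1,\,6D_k(X)/w_j\}$.
\item[(b)] If $\xi+\norm{Q_ju}\le\omega/2$, then $D_k(X)\ge w_j/40$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mu=\norm{Q_ju}/\omega$. Lemma~\ref{lem:mid}, applied to $X^k$ and $X$, gives
\begin{equation}\label{eq:growth}
D_k(X)\ge2w_j\log(1+\chi)-\frac{w_j}{100},\qquad\chi=\frac{(1-\mu)^2+(\xi/\omega)^2}{8\mu}.
\end{equation}
(a) Suppose $|\xi|>\omega$, and let $X''$ lie a fraction $\omega/|\xi|$ of the way from $X^k$ to $X$. For $X''$ the value of $\chi$ is at least
\[
\min_{\mu>0}\frac{\mu+2/\mu-2}{8}=\frac{2\sqrt2-2}{8}>\frac1{10},
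\]
so $D_k(X'')\ge0.18\,w_j$. By convexity, $D_k(X'')\le0.01\,w_j+(\omega/|\xi|)D_k(X)$. Hence $(\omega/|\xi|)D_k(X)\ge w_j/6$.

(b) If $\mu\le\frac12$, then $\chi\ge\frac1{16}$. Otherwise $|\xi|/\omega\ge\mu-\frac12$, and
\[
\chi\ge\frac{2\mu+5/(4\mu)-3}{8}\ge\frac{\sqrt{10}-3}{8}>\frac1{50}.
\]
Substituting in~\eqref{eq:growth} and using $2\log1.02-0.01>\frac1{40}$ proves the claim.
\end{proof}

\begin{lemma}[Potential argument]\label{lem:pot}
Suppose that $X^\star=(\theta^\star,Q_0^\star,\dots,Q_J^\star)\in\mc X_1$ satisfies $\norm{Q_j^\star u^k}\le\rho_j+g^k$ for all $k$ and $j$ with $\eta^k<\rho_j$. Then
\[
\sum_{k=1}^K\sqrt{g^k}\le-160\,\Psi_1(X^\star)+5\sum_{k=1}^K\sqrt{\eta^k}.
\]
\end{lemma}
\begin{proof}
The state $X^\star$ satisfies every cut, because $-r^k+\rho_j+g^k=\eta^k+\rho_j\le2\rho_j$. Hence $D_k^\star=D_k(X^\star)$ is nonnegative for all $k$, and $D_1^\star\le-\Psi_1(X^\star)$.

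Fix a day $k$, drop the superscripts on $u,r,g,\eta$, and let $w=w_j$ for the index $j$ of line~\ref{l:scale}. We claim that
\begin{equation}\label{eq:drop}
\Phi_{k+1}\le\Phi_k-\frac w{80}+\frac{\sqrt\eta}{40}.
\end{equation}
Take $X\in\mc X_{k+1}\subseteq\mc X_k$, and put $D=D_k(X)$ and $\xi=\ip u{\theta-\theta^k}$. If $j\ge1$, the minimality of $j$ gives $\norm{Q^k_{j-1}u}\le4\rho_{j-1}=16w^2$. Lemma~\ref{lem:growth}(a) at scale $j-1$, where $w_{j-1}=2w$, yields $|\xi|\le16w\max\{w,3D\}$. This is also true when $u=0$. Therefore
\[
\Psi_{k+1}(X)\le\Phi_k-D+\tfrac1{80}\max\{w,3D\}.
\]
The last inequality holds for $j=0$ as well, since there is then no tilt.

If a cut is made, then $\xi+\norm{Q_ju}\le2\rho_j<\norm{Q_j^ku}/2$. Lemma~\ref{lem:growth}(b) gives $D\ge w/40$, so $\Psi_{k+1}(X)\le\Phi_k-D/2\le\Phi_k-w/80$. If no cut is made, then $w\le\sqrt\eta$ and $\Psi_{k+1}(X)\le\Phi_k+w/80$. Both cases give~\eqref{eq:drop}.

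Suppose $j\ge1$. The tilt changes the value at $X^\star$ by $r/(1280w)=(g-\eta)/(1280w)$. Also $\eta<\rho_{j-1}=4w^2$, so $\eta/w\le2\sqrt\eta$. With~\eqref{eq:drop},
\[
D^\star_k-D^\star_{k+1}\ge\frac w{80}+\frac g{1280\,w}-\Big(\frac1{40}+\frac1{640}\Big)\sqrt\eta\ \ge\ \frac{\sqrt g-5\sqrt\eta}{160},
\]
where the last step is the inequality of arithmetic and geometric means.

Suppose $j=0$. Then $\sqrt g\le w+\sqrt\eta$ by~\eqref{eq:g}, and $160(D_k^\star-D_{k+1}^\star)\ge2w-4\sqrt\eta$ by~\eqref{eq:drop}. The same lower bound on $D_k^\star-D_{k+1}^\star$ follows. Summing over $k$ completes the proof.
\end{proof}

It remains to construct large ellipsoids around $\theta^\star$. This is possible when the vectors $u^k$ are close to subspaces of small dimension.

\begin{lemma}\label{lem:sub}
Let $\{0\}=\mc V_0\subseteq\mc V_1\subseteq\cdots$ be subspaces of the parameter space, and let $h_0,\dots,h_J$ be nonnegative integers. Suppose that, whenever $\eta^k<\rho_j$,
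\begin{equation}\label{eq:cond}
\frac{w_j}{\lambda}\sum_{l=0}^{h_j}16^{\,l-h_j}\dist(u^k,\mc V_l)^2\le(\rho_j+g^k)^2 .
\end{equation}
Then
\begin{equation}\label{eq:master}
\sum_{k=1}^K\sqrt{G^k}\le160\lambda\norm{\theta^\star}^2+480\sum_{j=0}^Jw_j\sum_{l=1}^{h_j}\dim\mc V_l+5Kw_J+5\sum_{k=1}^K\sqrt{\epsilon^k}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_l$ be the orthogonal projection onto $\mc V_l$. With $h=h_j$, define
\[
(Q_j^\star)^2=\frac{w_j}\lambda\Big(I-\Pi_h+\sum_{l=1}^h16^{\,l-1-h}(\Pi_l-\Pi_{l-1})\Big).
\]
Since $\norm{(\Pi_l-\Pi_{l-1})u}\le\dist(u,\mc V_{l-1})$, the left side of~\eqref{eq:cond} is an upper bound on $\norm{Q_j^\star u^k}^2$. So Lemma~\ref{lem:pot} applies. Moreover, $\lambda\tr(Q_j^\star)^2\le nw_j$ and
\[
-\log\det\frac{\lambda(Q_j^\star)^2}{w_j}=\log16\sum_{l=1}^h(h+1-l)(\dim\mc V_l-\dim\mc V_{l-1})\le3\sum_{l=1}^h\dim\mc V_l .
\]
Substitute these bounds in~\eqref{eq:psi}, and use $G^k\le g^k$ and $\sqrt{\eta^k}\le\sqrt{\epsilon^k}+w_J$.
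\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
The first claim is the definition of $G^k$. The second follows from $d_k(\tau^{k\star})=F(y^{k\star})\le F(z^k)$.

Now let $\alpha>0$, and let $\tilde y$ minimize $L_k(\cdot,\tau^k)$ over $\mc Y^k$. By strong convexity,
\[
\tfrac\alpha2\norm{y-\tilde y}^2\le L_k(y,\tau^k)-d_k(\tau^k)\qquad\text{for all }y\in\mc Y^k .
\]
The right side is at most $\epsilon^k$ at $y^k$ and equals $G^k$ at $z^k$. It is at most $G^k$ at $y^{k\star}$, since $L_k(y^{k\star},\tau^k)\le F(y^{k\star})\le F(z^k)$. The triangle inequality gives~\eqref{eq:dist}.\qed

\medskip
Combining~\eqref{eq:dist} with~\eqref{eq:g} shows that, for $\alpha>0$,
\begin{equation}\label{eq:self}
\norm{y^k-z^k}^2\le\frac4\alpha\,(\rho_j+g^k)\qquad\text{whenever }\eta^k<\rho_j .
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:flat}}\label{app:main}
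For $l\ge1$, let $\mc A_l\subset L^2[0,1]$ consist of the functions that are affine on each of the $2^l$ dyadic cells of length $2^{-l}$. Put $\mc V_l=(\R\times\Pi\mc A_l)^M$. These spaces are nested, and $\dim\mc V_l\le3M2^l$.

Fix a day and let $\Delta=y^k-z^k$. The block of $u^k$ for $e$ is $(\Delta_e,\Pi f_e)$, where $f_e(x)=[y^k_e-x]_+-[z^k_e-x]_+$. The function $f_e$ is $1$-Lipschitz, is bounded by $|\Delta_e|$, and is affine on all but at most two dyadic cells. On an exceptional cell it is within $\min\{|\Delta_e|,2^{-l}\}$ of a constant. Since $\Pi$ is a contraction,
\[
\dist(u^k,\mc V_l)^2\le2^{1-l}\min\{\norm\Delta^2,\ M4^{-l}\}.
\]
This also holds for $l=0$, because $\norm{u^k}^2\le2\norm\Delta^2\le2M$. Summing geometric series,
\begin{equation}\label{eq:width}
\sum_{l=0}^h16^{\,l-h}\dist(u^k,\mc V_l)^2\le4\min\{2^{-h}\norm\Delta^2,\ M8^{-h}\}.
\end{equation}
If $h$ is the least nonnegative integer with $2^h\ge x$, where $x>0$, then
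\begin{equation}\label{eq:dim}
\sum_{l=1}^h\dim\mc V_l\le6M(2^h-1)\le12Mx .
\end{equation}
Also $Kw_J\le\sqrt R=2\sqrt{\beta M}$.

\smallskip\noindent\emph{Theorem~\ref{thm:main}.} Let $h_j$ be the least nonnegative integer with $2^{h_j}\ge16/(\alpha\lambda w_j)$. By~\eqref{eq:width} and~\eqref{eq:self}, the left side of~\eqref{eq:cond} is at most
\[
\frac{16\,w_j2^{-h_j}}{\alpha\lambda}\,(\rho_j+g^k)\le\rho_j(\rho_j+g^k).
\]
So~\eqref{eq:cond} holds. Equations~\eqref{eq:master} and~\eqref{eq:dim} give
\[
\sum_k\sqrt{G^k}\le C\Big(\lambda M\beta^2+\frac{M(J+1)}{\alpha\lambda}+\sqrt{\beta M}\Big)+5\sum_k\sqrt{\epsilon^k}.
\]
For the stated $\lambda$, each term in parentheses is at most $M\beta\sqrt{(J+1)/\alpha}$. Proposition~\ref{prop:gap} and $6\sqrt2<9$ give the remaining bounds.

These estimates also apply to any initial part of a run. If $K$ is unknown, restart the algorithm with horizons $K_i=2^{2^i}$ for $i=0,1,\dots$. If day $K$ falls in run $i\ge1$, then $K_i\le K^2$, and so $\sum_{i'\le i}\sqrt{\log K_{i'}}\le C\sqrt{\log K}$. Each $\epsilon^k$ is counted in only one run.\qed

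\smallskip\noindent\emph{Theorem~\ref{thm:flat}.} Let $h_j$ be the least nonnegative integer with $2^{h_j}\ge(4M/\lambda)^{1/3}/w_j$. By the second bound in~\eqref{eq:width}, the left side of~\eqref{eq:cond} is at most $w_j^4=\rho_j^2$. Hence
\[
\sum_k\sqrt{G^k}\le C\Big(\lambda M\beta^2+(J+1)M(M/\lambda)^{1/3}+\sqrt{\beta M}\Big)+5\sum_k\sqrt{\epsilon^k}.
\]
For the stated $\lambda$, each term in parentheses is at most $M^{5/4}\sqrt\beta\,(J+1)^{3/4}$. The bound on $W(K)$ follows from~\eqref{eq:dist}.\qed

\subsection{Proof of Corollary~\ref{cor:safe}}\label{app:safe}
Apply the restarted algorithm of Theorem~\ref{thm:main} to the tightened bounds $b_i^k-\delta\norm{B_i^k}$. On any day with $\norm{y^k-z^k}\le\delta$, discard the observation and leave the algorithm's state and day counter unchanged. On such a day $B_i^ky^k\le B_i^kz^k+\delta\norm{B^k_i}\le b_i^k$, so $y^k\in\mc C^k$.

The retained days form a valid run of the algorithm. If there are at least $m\ge2$ of them, Theorem~\ref{thm:main} applied to the first $m$ gives
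\[
m\delta\le CM\kappa\sqrt{\log m}+9m\sqrt{\delta^2/324}=CM\kappa\sqrt{\log m}+m\delta/2 .
\]
Thus $m\le(2CM\kappa/\delta)\sqrt{\log m}$, which implies the stated bound. For the case $m=1$, note that a retained day exists only if $\delta<\sqrt M$, in which case the stated bound exceeds one.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\noindent\textbf{Test instances.} Call $e=(t,s,a)$ a \emph{probe} if $t\ge1$ and $s\ge1$. There are $T(S-1)A\ge M/4$ probes. All other triples have the cost $\ell(x)=\alpha x$. Let $\nu=1/(4\sqrt\kappa)$.

The test of probe $e=(t,s,a)$ at a point $\mu\in[\frac14,\frac34]$ is the following instance. The population stays in state $0$, with only action $0$ open, until time $t-1$. At that time actions $0$ and $1$ are open. They lead to state $s$ with probabilities $\mu+\nu$ and $\mu-\nu$, and to state $0$ otherwise. At time $t$, only action $a$ is open in state $s$ and only action $0$ is open in state $0$. Afterwards everyone is in state $0$ with only action $0$ open.

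The polytope of this instance is a segment with parameter $x\in[-1,1]$. The two actions at time $t-1$ carry masses $(1+x)/2$ and $(1-x)/2$, and the probe carries $\mu+\nu x$. We cap each of the two masses at $\frac12$, so the violation is $|x|/2$. Along the segment, the tolled potential $f(x)$ is strictly convex and has derivative
\begin{equation}\label{eq:fprime}
f'(x)=\tfrac\alpha2x-\alpha\nu(1-\mu-\nu x)+\nu\,\ell_e(\mu+\nu x)+\tfrac12(\tau_1-\tau_2).
\end{equation}
The Lipschitz constant of $f'$ is at most $\alpha/2+(\alpha+\beta)\nu^2\le\alpha$. The exact response therefore satisfies
\begin{equation}\label{eq:resp}
|x|\ge\min\{1,\ |f'(0)|/\alpha\}.
\end{equation}

\noindent\textbf{The tolerance term.} If the minimizer $x_0$ of $f$ is interior, then $f(x)\le f(x_0)+\alpha(x-x_0)^2/2$. So, whatever the toll, some $\epsilon^k$-equilibrium has $|x|\ge\sqrt{\epsilon^k/\alpha}$. The same is true if $x_0$ is an endpoint. This forces $V(K)\ge\frac12\sum_k\sqrt{\epsilon^k/\alpha}$. The larger of two bounds is at least half their sum, so it remains to force the first term with exact responses.

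\smallskip\noindent\textbf{Random costs.} In this proof let $J=\lfloor\log_2(K/M)\rfloor$, $m=\lceil2\sqrt J\rceil$ and $\gamma=(\beta-\alpha)/(2m)$. The hypotheses give $J\ge3+\log_2\kappa\ge4$ and $J\ge\frac12\log_2K$. A \emph{cell} of level $l$ is one of the $2^l$ equal subintervals of $[\frac14,\frac34]$.

For each probe, draw independent uniform signs $\sigma_I$ for all cells $I$ of levels $0,\dots,J$. Start from $\ell_e(x)=(\alpha+\beta)x/2$ and process the levels in increasing order. When cell $I$ is reached, the current function is affine on $I$. Call $I$ \emph{live} if its slope lies strictly between $\alpha$ and $\beta$. In that case add the tent $\sigma_I\gamma\dist(x,\R\setminus I)$.

All slopes remain in $[\alpha,\beta]$, so Assumption~\ref{ass:sep} holds. The slope on a uniformly random cell of level $l$ is $(\alpha+\beta)/2$ plus $\gamma$ times an $l$-step simple random walk stopped at $\pm m$. The stopped walk has second moment at most $l$. Hence the cell is live with probability at least $1-l/m^2\ge\frac34$.

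\smallskip\noindent\textbf{Schedule.} For $l=2,\dots,J$ and for each probe, spend $2^{l-2}$ days testing that probe, each day at the midpoint $\mu$ of an independent uniformly random cell $I$ of level $l$. This takes fewer than $M2^{J-1}\le K$ days. Fill the remaining days with arbitrary tests.

Consider a day that tests $e$ in a cell $I$ of level $l$. Call $I$ \emph{fresh} if no earlier observed load on $e$ lies in its interior. Fewer than $2^{l-1}$ earlier days tested $e$, and on all other days its load was zero. So $I$ is fresh with probability at least $\frac12$, and it is both live and fresh with probability at least $\frac14$.

Condition on the schedule and on the authority's random bits, and flip $\sigma_I$. This preserves the law of the signs and the liveness of $I$, and it changes $\ell_e$ only in the interior of $I$. By~\eqref{eq:fprime}, whether a given $x$ is the exact response depends on $\ell_e$ only through its value at the resulting load. If $I$ is fresh, induction over the earlier days shows that the flip changes no earlier toll or response. Thus the flip maps the event that $I$ is live and fresh to itself, and it leaves today's toll unchanged.

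On this event the flip changes $\ell_e(\mu)$ by $\gamma|I|=\gamma2^{-l-1}$, since all finer tents vanish at $\mu$. For at least one of the two signs, therefore, $|f'(0)|\ge\nu\gamma2^{-l-2}$. Because $\kappa\ge2$, we have $\nu\gamma/\alpha\ge\sqrt\kappa/(16m)$. By~\eqref{eq:resp}, the expected violation on this day is at least
\[
\frac14\cdot\frac12\cdot\frac12\,\min\Big\{1,\ \frac{\sqrt\kappa\,2^{-l}}{64\,m}\Big\}.
\]
For $l\ge J/2$ we have $2^l\ge\sqrt\kappa$, so the minimum is its second argument. Each such level then contributes at least $\sqrt\kappa/(4096m)$ per probe. There are at least $J/2$ such levels and $M/4$ probes, and $m\le3\sqrt J$. Hence $\mathbb E\,V(K)\ge cM\sqrt{\kappa J}$. Some fixed choice of the signs and the schedule attains at least this expectation.\qed

\subsection{Proof of Theorem~\ref{thm:q}}\label{app:q}
All implied constants in this proof depend only on $M,q,\alpha,\beta$.

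\smallskip\noindent\textbf{Upper bound.} Let $J=\lceil q^{-1}\log_2K\rceil$. Let $I_l$ be multilinear interpolation on the grid of mesh $2^{-l}$ in $[0,1]^q$, with nodal basis functions $\psi_{l,v}$, and put $I_{-1}=0$. Interpolating one coordinate at a time gives $\norm{F_e-I_lF_e}_\infty\le q\beta4^{-l}/8$. The interpolation spaces are nested, so $I_lF_e-I_{l-1}F_e$ is a combination of the $\psi_{l,v}$. Its coefficients are its nodal values, which are $O(4^{-l})$.

Take as features the functions $2^{-3l/2}\psi_{l,v}(y_{E_e})$ for all $e$, all $l\le J$, and all nodes $v$. The expansion above maps each family $(F_e)$ linearly to a vector $\theta$ with $\ip\theta{\phi(y)}=\sum_eI_JF_e(y_{E_e})$. The entries of $\theta$ at level $l$ are $O(2^{-l/2})$, so
\[
\norm\theta^2=O\Big(\sum_{l\le J}2^{(q-1)l}\Big)=O\big(2^{(q-1)J}\big).
\]
The families that satisfy Assumption~\ref{ass:q} form a convex set, which is compact by the Arzel\`a--Ascoli theorem. Let $\Theta$ be its image, let $F_\theta$ be the potential of any preimage of $\theta$, and let $\theta^\star$ be the image of the true family. Definition~\ref{def:model} holds for a large enough constant $R$.

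Let $\mc V_l$ be spanned by the coordinates of level less than $l$, so that $\dim\mc V_l=O(2^{ql})$. Each $\psi_{l,v}$ is $O(2^l)$-Lipschitz, and at most $2^q$ of them are nonzero at any point. The level-$l$ part of $u^k$ therefore has squared norm $O(2^{-l}\norm{y^k-z^k}^2)$, and the same estimate holds for $\dist(u^k,\mc V_l)^2$.

Take $\lambda=1$. By~\eqref{eq:self}, condition~\eqref{eq:cond} holds with $h_j=j+O(1)$. Lemma~\ref{lem:sub} gives
\[
\sum_k\sqrt{G^k}\le O\Big(2^{(q-1)J}+\sum_{j\le J}2^{-j}2^{qj}+K2^{-J}\Big)+5\sum_k\sqrt{\epsilon^k}=O\big(K^{1-1/q}\big)+5\sum_k\sqrt{\epsilon^k}.
\]
Now apply~\eqref{eq:dist}.

\smallskip\noindent\textbf{Lower bound.} Let $e_i=(1,i,0)$ for $i=1,\dots,q$, and let $E=E_{e_1}=\{e_1,\dots,e_q\}$. The other sets $E_e\ni e$ are arbitrary. Partition $[\frac1{4q},\frac1{2q}]^q$ into $\lceil(2K)^{1/q}\rceil^q$ cubes $I$ of side $h=\Theta(K^{-1/q})$, with centers $\mu_I$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^q$ with $\partial_1\psi(0)>0$ and $\norm{\nabla^2\psi}\le\alpha/2$. For independent uniform signs $\sigma_I$, put
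\[
F(y)=\tfrac{3\alpha}4\norm y^2+\sum_I\sigma_Ih^2\,\psi\big((y_E-\mu_I)/h\big).
\]
The Hessian of $F$ lies between $\alpha$ and $2\alpha$ times the identity. Assigning $\frac{3\alpha}{4}y_e^2$ to $F_e$ and the sum over $I$ to $F_{e_1}$ shows that Assumption~\ref{ass:q} holds.

Each day, choose a uniformly random cube $I$. Use the test instance of App.~\ref{app:lower} with $t=1$ and $\nu=1/(4q)$, modified as follows. The two initial actions lead to state $1$ with probabilities $(\mu_I)_1\pm\nu$, to each state $i=2,\dots,q$ with probability $(\mu_I)_i$, and to state $0$ otherwise. At time $1$ only action $0$ is open in each state. Then $y_E=\mu_I+(\nu x,0,\dots,0)$.

There are at least $2K$ cubes. So with probability at least $\frac12$, no earlier observation of $y_E$ lies in the interior of $I$. On this event, as before, flipping $\sigma_I$ leaves the history and today's toll unchanged. It changes $f'(0)$ by $2\nu h\,\partial_1\psi(0)$. Since $f'$ is $O(1)$-Lipschitz, the exact response has $|x|=\Omega(h)$ for at least one of the two signs. The expected violation is thus $\Omega(h)$ on every day, and $\mathbb E\,V(K)=\Omega(K^{1-1/q})$.\qed

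\end{document}
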